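\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[,]{(}{)}{;}{a}{,}{,}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qs}{\lambda^{\mathrm{QS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{\bf Quasi-Spherical OSCAR and the Exact Maximal Width of Finite Transitive Sets in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLOPE penalty is the support function of the orbit of a weight vector under signed permutations. Nomura showed that the quasi-spherical OSCAR (QS-OSCAR) weights minimize the circumradius-to-inradius ratio of its contour surface, with minimum $\rho_p=\{\sum_{i\le p}(\sqrt i-\sqrt{i-1})^2\}^{1/2}$. We solve this design problem over \emph{all} finite symmetry groups, in every sufficiently large dimension $p$. In $\R^p$ with $p$ odd, the minimum is exactly $\rho_p$, and the only minimizers are QS-OSCAR and its variant using even permutations. The infimum is $\rho_{p/2}$ in $\R^p$ with $p$ even, and $\rho_p$ in $\CC^p$. This gives the exact form, for large $p$, of Green's theorem on the width of finite transitive sets. We also prove the conjecture of Sah, Sawhney and Zhao that, for every $1\le k\le p$, a finite transitive set of unit vectors lies within distance $O(1/\sqrt{\log(2p/k)})$ of a subspace of codimension $k$. When both $k$ and $p/k$ tend to infinity, we find the optimal constant: $\sqrt{2\pi}$ over $\CC$, and an explicit Gaussian integral, about $2.61$, over $\R$. The proofs use the classification of finite simple groups.
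\end{abstract}

\section{Introduction}
This paper concerns the design of penalties for feature selection and clustering. The sorted $L_1$ penalization estimator (SLOPE) \citep{bogdan2015,zeng2014}, which contains the Lasso and OSCAR \citep{bondell2008}, solves
\begin{equation}\label{slope}
\operatorname*{minimize}_{\beta\in\R^p}\quad \frac12\|y-X\beta\|^2+\sum_{i=1}^p\lambda_i|\beta|_{[i]} .
\end{equation}
We index in decreasing order, so that $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$ and $\lambda_1\ge\dots\ge\lambda_p\ge0$. The penalty is polyhedral, which produces ties among the coefficients and a piecewise linear solution path. \citet{nomura2020} gave an exact algorithm for this path and sought the weights that bring the penalty closest to the Euclidean norm. He proved that the ratio of the circumradius to the inradius of the contour surface is minimized precisely by the positive multiples of the quasi-spherical OSCAR (QS-OSCAR) weights $\qs$, with minimum $\rho_p$, where
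\[
\qs_i=\sqrt i-\sqrt{i-1},\qquad \rho_p^2=\sum_{i=1}^p(\qs_i)^2=\tfrac14\log p+O(1).
\]

That result optimizes the weights but takes the operation of sorting as given. Sorting comes from a choice of symmetry group. The penalty in \eqref{slope} equals
\begin{equation}\label{orbit}
J_{G,\lambda}(\beta)=\max_{g\in G}|\ip{g\lambda}{\beta}|
\end{equation}
when $G$ is the group of signed permutations, and any other finite orthogonal group also gives a polyhedral penalty; see \citet{negrinho2014} for regularization by group orbits. We call \eqref{orbit} an \emph{orbit penalty} and ask which orbit penalty is closest to the Euclidean norm.

The same question has been studied in geometry. An orbit $G\lambda$ is called a finite transitive set, and the minimum of $J_{G,\lambda}$ on the unit sphere is the half-width of the thinnest symmetric slab containing it. For $\F=\R$ or $\CC$, let $f_\F(p)$ be the supremum of this half-width over finite transitive sets of unit vectors in $\F^p$. Answering a question of Zhao, \citet{green2020} proved that $f_\F(p)$ has order $1/\sqrt{\log p}$. Equivalently, the least covering radius of a finite orbit on the real sphere, $\arccos f_\R(p)$, is $\pi/2-\Theta(1/\sqrt{\log p})$; see \citet{benjamini2026}. \citet{sah2023} showed that each such set lies within distance $O(1/\sqrt{\log(2p/k)})$ of a subspace of codimension $k$, provided that $p/k$ exceeds a fixed power of $\log p$. They conjectured that the proviso is unnecessary (their Conjecture~1.4), and singled out as open the weaker statement that the distance tends to zero whenever $k=o(p)$.

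We first solve the design problem exactly in large dimensions. Theorem~\ref{thm:exact} gives, for all sufficiently large $p$,
\[
f_\CC(p)=\frac1{\rho_p},\qquad
f_\R(p)=\begin{cases}1/\rho_p&\text{if $p$ is odd},\\ 1/\rho_{p/2}&\text{if $p$ is even}.\end{cases}
\]
In large odd real dimensions, the requirement of being closest to a sphere thus selects the QS-OSCAR weights even when the group is free. We show that exactly two penalties are then optimal, up to isometry and scale. The restriction to large $p$ is needed, since the complex formula fails at $p=10^6$.

We then prove Conjecture~1.4 of \citet{sah2023} over both fields. Theorem~\ref{thm:cyl} also identifies the optimal constant when $k\to\infty$ and $p/k\to\infty$. This constant is larger than the constant $2$ for $k=1$, and it is attained by a truncation of the QS-OSCAR weights.

\section{Orbit penalties and their symmetry groups}
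This section bounds orbit penalties by averaging over test vectors. The averaging method and the reduction to primitive groups follow \citet{green2020}. To reach an exact result, we find the optimal averaging measure for permutations and show that primitive groups lose a constant factor against it.

\subsection{Notation}
Throughout, $\F$ is $\R$ or $\CC$, and $G$ is a finite group of $\F$-linear isometries of $\F^p$. For $\lambda\ne0$, the maximum of $J_{G,\lambda}$ on the unit sphere is $\|\lambda\|$. The circumradius-to-inradius ratio of the contour surface is therefore
\[
\rho(G,\lambda)=\|\lambda\|\Big/\min_{\|\beta\|=1}J_{G,\lambda}(\beta)\in[1,\infty],
\]
and $1/f_\F(p)=\inf_{G,\lambda}\rho(G,\lambda)$.

Let $\Omega(\beta)=\sum_i\qs_i|\beta|_{[i]}$ be the QS-OSCAR penalty. Let $b_s$ be the unit vector whose first $s$ entries are $1/\sqrt s$ and whose other entries vanish. Then $\ip{\qs}{b_s}=1$. Writing $(|\beta|_{[i]})_i=\sum_sx_sb_s$ with $x_s\ge0$, we obtain
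\begin{equation}\label{omega}
\Omega(\beta)=\sum_sx_s\ge\|\beta\| .
\end{equation}
The Cauchy--Schwarz inequality gives $(\qs_i)^2\le\int_{i-1}^i dx/(4x)$, so
\begin{equation}\label{incr}
0\le\rho_p^2-\rho_N^2\le\tfrac14\log(p/N)\qquad(1\le N\le p).
\end{equation}
Let $G_q$ be the group of complex monomial matrices whose nonzero entries are $q$-th roots of unity. For non-increasing weights $\lambda\ge0$,
\begin{equation}\label{roots}
\max_{g\in G_q}\operatorname{Re}\ip{g\lambda}{\beta}\ge\cos(\pi/q)\sum_i\lambda_i|\beta|_{[i]} .
\end{equation}

We write $Z$ for a standard Gaussian variable in $\F$, with $\E|Z|^2=1$, and $\xi_E$ for a standard Gaussian vector in a subspace $E$. Let $\xi$ be standard Gaussian and let $P_1,\dots,P_T$ be orthogonal projections of rank at most $d$. Then $\E\exp(\|P_t\xi\|^2/4)\le2^{d/2}$, and Jensen's inequality yields
\begin{equation}\label{gmax}
\E\max_{t\le T}\|P_t\xi\|^2\le4\log T+2d .
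\end{equation}

A group is \emph{primitive} if it does not permute the summands of any orthogonal decomposition into two or more nonzero subspaces. Suppose that $G$ is irreducible, and choose an orthogonal decomposition $\F^p=V_1\oplus\dots\oplus V_N$ permuted by $G$ with $N\ge1$ maximal. Then $G$ is transitive on the summands. The stabilizer of $V_1$ induces a primitive group $H$ on $V_1\cong\F^n$, because a decomposition of $V_1$ permuted by $H$ would have translates contradicting maximality. Identify each $V_i$ with $V_1$ through an element of $G$. Now $p=Nn$, vectors are $N\times n$ matrices, and each $g\in G$ permutes the rows and applies an element of $H$ to each row. We call this the \emph{block form} of $G$.

\subsection{Averaging inequalities}
Let $R(G)$ be the largest $R$ for which some probability measure $\mu$ on the unit sphere satisfies
\[
\int J_{G,\lambda}(\beta)^2\,d\mu(\beta)\le\|\lambda\|^2/R\qquad\text{for all }\lambda .
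\]
The largest value exists by weak compactness, and $\rho(G,\lambda)^2\ge R(G)\ge1$.

\begin{lemma}\label{lem:perron}
For each $N$ there are positive numbers $\mu_1,\dots,\mu_N$ with sum one such that
\[
\sum_{s=1}^N\mu_s\ip{a}{b_s}^2\le\|a\|^2/\rho_N^2\qquad(a\in\R^N),
\]
with equality if and only if $a$ is a multiple of $\qs$.
\end{lemma}

\begin{proof}
The vector $\qs\in\R^N$ is positive and strictly decreasing, so $\qs=\sum_sc_sb_s$ with all $c_s>0$. Taking the inner product with $\qs$ gives $\sum_sc_s=\rho_N^2$. The symmetric matrix $\sum_sc_sb_sb_s^\top$ has positive entries and fixes the positive vector $\qs$. By the Perron--Frobenius theorem, its largest eigenvalue is $1$ and is simple. Put $\mu_s=c_s/\rho_N^2$.
\end{proof}

By \eqref{omega}, no measure gives a better constant for the full monomial group. Lemma~\ref{lem:perron} therefore supplies the best measure asked for in the remark in Section~3 of \citet{green2020}.

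\begin{lemma}\label{lem:reduce}
{\rm(a)} If $\F^p$ is an orthogonal sum of invariant subspaces on which $G$ induces groups $G^{(1)},\dots,G^{(t)}$, then $R(G)\ge\sum_jR(G^{(j)})$.

{\rm(b)} If $G$ is irreducible and in block form, then $R(G)\ge\rho_N^2R(H)$.
\end{lemma}

\begin{proof}
(a) Mix the optimal measures on the summands with weights proportional to $R(G^{(j)})$. On each summand, $J_{G,\lambda}$ is the orbit penalty of the corresponding component of $\lambda$, and the squared norms of these components add up to $\|\lambda\|^2$.

(b) Let $v_1,\dots,v_N$ be the rows of $\lambda$. For a unit vector $u\in\F^n$, let $a(u)$ be the decreasing rearrangement of $(J_{H,v_i}(u))_{i\le N}$. Then $J_{G,\lambda}(b_s\otimes u)\le\ip{a(u)}{b_s}$. Draw $s$ from the measure in Lemma~\ref{lem:perron}, and draw $u$ independently from the optimal measure for $H$. This gives
\[
\E J_{G,\lambda}(b_s\otimes u)^2\le\frac{\E\|a(u)\|^2}{\rho_N^2}\le\frac{\sum_i\|v_i\|^2}{\rho_N^2R(H)} .\qedhere
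\]
\end{proof}

\subsection{Primitive groups}
We use three facts about finite groups.
\begin{itemize}
\item[(F1)] A finite subgroup of $GL_n(\CC)$ has an abelian normal subgroup whose index is bounded in terms of $n$ (Jordan's theorem).
\item[(F2)] If a nonabelian finite simple group $T$ is not alternating and has a nontrivial complex projective representation of degree at most $n$, then $\log|T|=O(\log^2n)$. This follows from the classification of finite simple groups and the degree bounds of \citet{landazuri1974}.
\item[(F3)] For large $m$, a nontrivial irreducible complex projective representation of $A_m$ is either the standard one of degree $m-1$ or has degree at least $m(m-3)/4$. This follows from work of Schur and \citet{rasala1977}; see Lemma~15 in the arXiv version of \citet{gorodski2023}.
\end{itemize}
The next lemma is a variant of Proposition~4.2 of \citet{green2020}, which builds on \citet{collins2008}. A similar count appears in \citet{gorodski2023}. We include a proof because we need real groups and different thresholds.

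\begin{lemma}\label{lem:structure}
Let $H$ be a finite primitive group on $\F^n$. If $C$ is an abelian normal subgroup, then each orbit of $H$ lies in a union of $|H:C|$ subspaces of real dimension at most two. For sufficiently large $n$, one of the following holds.
\begin{itemize}
\item[\rm(i)] $H$ has an abelian normal subgroup of index at most $\exp(n^{0.95})$.
\item[\rm(ii)] $n=(m-1)n'$ with $m>n^{0.9}$, and $\F^n$ can be identified isometrically with the $m\times n'$ matrices having zero column sums, so that each $h\in H$ acts by $v\mapsto\Pi vU$, where $\Pi$ is a permutation matrix and $U$ is orthogonal or unitary.
\end{itemize}
\end{lemma}

\begin{proof}
The isotypic components of a normal subgroup $K$ are mutually orthogonal and are permuted by $H$, so there is only one. Hence the complex irreducible constituents of $K$ are all isomorphic to one representation $\tau_K$ or, when $\F=\R$, to its conjugate. In particular, $\tau_K$ is faithful and has degree at most $n$.

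An abelian normal subgroup $C$ is therefore cyclic. A generator $z$ is a scalar if $\F=\CC$, and has only the eigenvalues $\tau_C(z)^{\pm1}$ if $\F=\R$. In the latter case it satisfies a real quadratic equation. Each $C$-orbit thus spans a subspace of real dimension at most two, which proves the first claim. Comparing eigenvalues also shows that the conjugates of $z$ are among $z^{\pm1}$. So the centralizer $H_0$ of $C$ has index at most two in $H$.

Now let $C$ be a maximal abelian normal subgroup. Let $S/C$ be the product of the minimal normal subgroups of $H/C$ contained in $H_0/C$. The centralizer of $S$ is normal in $H$ and lies between $C$ and $H_0$. If it were larger than $C$, it would contain a subgroup $K$ with $K/C$ minimal normal in $H/C$. Then $K\le S$, so $K$ would be abelian, contradicting maximality. Thus $H_0/C$ acts faithfully on $S$, fixing $C$ pointwise. The automorphisms of $S$ that are trivial on both $C$ and $S/C$ correspond to homomorphisms $S/C\to C$. There are at most $|S/C|$ of these, since $C$ is cyclic. If $S/C$ is generated by $e$ elements, it follows that
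\begin{equation}\label{index}
|H:C|\le2|S/C|^{e+1}.
\end{equation}

Write $S/C=B/C\times T_1\times\dots\times T_l$, where $B$ is normal in $H$, $B/C$ is abelian, and the $T_i$ are nonabelian simple groups permuted by $H$. The centre of $B$ is $C$ by maximality. Hence $|B/C|=(\deg\tau_B)^2\le n^2$ \citep[Theorem~2.31]{isaacs1976}. Let $Q_i$ be the commutator subgroup of the preimage of $T_i$. The $Q_i$ are perfect central extensions of the $T_i$ and commute with one another \citep[Section~31]{aschbacher2000}. Their product $Q$ is normal in $H$. The representation $\tau_Q$ is a tensor product of faithful irreducible representations $\tau_i$ of the $Q_i$, each of degree at least two. Therefore $\prod_i\deg\tau_i\le n$ and $l\le\log_2n$.

An alternating group is generated by two elements, and any finite group $T$ by at most $\log_2|T|$ elements. By (F2), we may thus take $e=O(\log^3n)$. If no $T_i$ is an alternating group of degree above $n^{0.9}$, then $\log|S/C|=O(n^{0.9}\log^2n)$, and \eqref{index} gives (i).

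Otherwise, let $T_1=A_m$ with $m>n^{0.9}$. By (F3), $\tau_1$ is projectively the standard representation. Since $Q_1$ is perfect and $\tau_1$ is faithful, $Q_1\cong A_m$ and $\tau_1$ is standard. No other $T_i$ is isomorphic to $A_m$, because $(m-1)^2>n$. Hence $Q_1$ is normal in $H$, and $\F^n$ is an orthogonal sum of copies of the standard module, which is real and absolutely irreducible. This gives the identification in (ii). As $\operatorname{Aut}(A_m)=S_m$, each $h\in H$ is a row permutation composed with an isometry commuting with $Q_1$. By Schur's lemma, that isometry has the form $v\mapsto vU$.
\end{proof}

The groups in case (ii) are the serious competitors of QS-OSCAR. They can sort coordinates, but cannot change their signs independently. The following lemma measures the resulting loss.

\begin{lemma}\label{lem:gap}
There are absolute constants $c_0>0$ and $n_0$ such that every finite primitive group $H$ on a space $\F^n$ of real dimension greater than two satisfies $R(H)\ge1+c_0$, and
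\[
R(H)\ge1.05\,\bigl(1+\tfrac14\log n\bigr)\qquad\text{if }n\ge n_0 .
\]
\end{lemma}

\begin{proof}
First, let $n$ be large. In case (i) of Lemma~\ref{lem:structure}, the uniform measure and \eqref{gmax} give $R(H)\ge n/(4n^{0.95}+4)$, which suffices.

In case (ii), extend the maps $v\mapsto\Pi vU$ and the formula \eqref{orbit} to all $m\times n'$ matrices. Draw $x$ uniformly from $I=[\sqrt{\log m},\,\log m-\sqrt{\log m}]$, draw an independent uniform sign $\epsilon$, and put $s=\lceil e^x\rceil$. Let $u_{x,\epsilon}$ be the matrix whose first column begins with $s$ entries $1/\sqrt{2s}$ followed by $s$ entries $\epsilon/\sqrt{2s}$, and whose other entries vanish.

Fix $\lambda$. For each $(s,\epsilon)$, choose a matrix $z_{x,\epsilon}=\Pi u_{x,\epsilon}U$ with $J_{H,\lambda}(u_{x,\epsilon})=|\ip{\lambda}{z_{x,\epsilon}}|$. It is the product of a permuted copy of the first column of $u_{x,\epsilon}$ and a unit row vector. With $t=\lceil e^y\rceil$, we have, uniformly for $x,y\in I$,
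\begin{align*}
|\ip{z_{x,\epsilon}}{z_{y,\epsilon}}|&\le\frac{\min(s,t)}{\sqrt{st}}=(1+o(1))\,e^{-|x-y|/2},\\
|\ip{z_{x,+}}{z_{y,-}}|&\le\frac{\min(2s,t)}{2\sqrt{st}}=\frac{1+o(1)}{\sqrt2}\,e^{-|x+\log2-y|/2}.
\end{align*}
The second bound holds because any subcollection of $t$ ones and $t$ minus ones has a sum of absolute value at most $t$. We apply Schur's test to the Gram kernel of the $z_{x,\epsilon}$; this is Selberg's inequality, also used by \citet{green2020}. Since $\int_\R e^{-|x|/2}dx=4$, it yields
\[
\E|\ip{\lambda}{z_{x,\epsilon}}|^2
\le\|\lambda\|^2\sup_{x,\epsilon}\frac1{2|I|}\sum_{\epsilon'}\int_I|\ip{z_{x,\epsilon}}{z_{y,\epsilon'}}|\,dy
\le\frac{2+\sqrt2+o(1)}{\log m}\,\|\lambda\|^2 .
\]
Projecting $u_{x,\epsilon}$ onto the matrices with zero column sums leaves $J_{H,\lambda}$ unchanged, and the projection has squared norm at least $1-2s/m=1-o(1)$. After normalization we obtain a measure on the unit sphere of $\F^n$ that does not depend on $\lambda$. As $(2+\sqrt2)/0.9<3.8$, this gives $R(H)\ge(\log n)/3.8$ for large $n$. The displayed claim follows from $1/3.8>1.05/4$.

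Finally, let $n<n_0$. By (F1) and Lemma~\ref{lem:structure}, each orbit lies in a bounded number of proper subspaces. For some $\delta>0$ depending only on $n_0$, at least half of the unit sphere is at distance at least $\delta$ from all of them. On that part of the sphere, $J_{H,\lambda}^2\le(1-\delta^2)\|\lambda\|^2$. The uniform measure thus gives $R(H)\ge(1-\delta^2/2)^{-1}$.
\end{proof}

\section{Optimality of quasi-spherical OSCAR}
This section determines the orbit penalties closest to the Euclidean norm. Let $\mathcal B_p$ be the group of signed permutations, and let $\mathcal B_p^{\rm ev}$ be the subgroup whose underlying permutations are even. We write $\pm G$ for the group generated by $G$ and $-I$. It defines the same penalty as $G$.

\begin{theorem}\label{thm:exact}
There are absolute constants $p_0$ and $c>0$ such that the following statements hold for $p\ge p_0$, where $G$ ranges over finite groups of linear isometries of $\F^p$ and $\lambda$ over nonzero vectors.
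\begin{itemize}
\item[\rm(a)] If $\F=\R$ and $p$ is odd, then $\rho(G,\lambda)\ge\rho_p$. Equality holds if and only if, in some orthonormal basis, $\lambda$ is a positive multiple of $\qs$ and $\pm G$ is $\mathcal B_p$ or $\mathcal B_p^{\rm ev}$.
\item[\rm(b)] If $\F=\R$ and $p$ is even, then $\inf\rho(G,\lambda)=\rho_{p/2}$. If $\F=\CC$, then $\inf\rho(G,\lambda)=\rho_p$. Neither infimum is attained.
\item[\rm(c)] If $G$ is irreducible and $\rho(G,\lambda)\le(1+c)\rho_p$, then $G$ permutes the summands of an orthogonal decomposition of $\F^p$ into subspaces of real dimension at most two.
\end{itemize}
\end{theorem}

\begin{proof}
First, let $G$ be irreducible and in block form, and suppose that the rows have real dimension greater than two. By Lemmas~\ref{lem:reduce} and~\ref{lem:gap}, \eqref{incr}, and $\rho_N\ge1$,
\[
R(G)\ge\begin{cases}
1.05\,\rho_N^2(1+\frac14\log n)\ge1.05\,\rho_p^2&\text{if }n\ge n_0,\\[2pt]
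(1+c_0)(\rho_p^2-\frac14\log n_0)&\text{if }n<n_0 .
\end{cases}
\]
Since $\rho_p\to\infty$, there are $c>0$ and $p_1$ such that $R(G)>(1+c)^2\rho_p^2$ for $p\ge p_1$. This proves (c). For the remaining irreducible groups, $R(G)\ge\rho_N^2$, where $N=p$ or, in even real dimensions, possibly $N=p/2$. In particular, every irreducible group in dimension $p\ge p_1$ has $R(G)\ge\rho_{\lceil p/2\rceil}^2$.

Next, suppose that $\F^p$ is an orthogonal sum of $t\ge2$ irreducible subspaces. The largest has dimension at least $p/t$. If $p/t\ge p_1$, then Lemma~\ref{lem:reduce} and \eqref{incr} give
\[
R(G)\ge\rho_p^2-\tfrac14\log(2t)+(t-1)>\rho_p^2 .
\]
Otherwise $R(G)\ge t>p/p_1$, which exceeds $\rho_p^2$ for large $p$. This proves all the lower bounds in (a) and (b). It also shows that equality requires an irreducible group with $N=p$ rows, or with $N=p/2$ rows in the even real case.

By \eqref{omega} and \eqref{roots}, the group $G_q$ on $\CC^N$ with weights $\qs$ has ratio at most $\rho_N/\cos(\pi/q)$. This is true whether we regard the space as $\CC^N$ or as $\R^{2N}$. Letting $q\to\infty$ gives the infima in (b).

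We now examine equality. Suppose that $\rho(G,\lambda)=\rho_N$, scale so that $\|\lambda\|=\rho_N$, and let $a\in\R^N$ list the row norms of $\lambda$ in decreasing order. If the row norms of $\beta$ are a permutation of $b_s$, then
\begin{equation}\label{flat}
1\le J_{G,\lambda}(\beta)\le\ip{a}{b_s}.
\end{equation}
This holds for every $s$, so Lemma~\ref{lem:perron} forces $a=\qs$. Hence equality holds throughout \eqref{flat}.

In the cases of (b), take $s=N$. Equality means that, up to one common unit scalar, every row of $\beta$ is a positive multiple of the corresponding row of some $g\lambda$. Up to scalars, only finitely many $\beta$ with row norms $b_N$ have this property. But the matrices with these row norms form a torus of dimension $N\ge2$. This contradiction completes (b).

In case (a), $G$ consists of signed permutations, and we may order and sign the basis so that $\lambda=\qs$. These weights are positive and distinct, so the only signed permutation $\beta$ of $b_s$ with $\ip{\qs}{\beta}=1$ is $b_s$ itself. Equality in \eqref{flat} therefore says that $\pm G$ is transitive on the signed permutations of $b_s$, for each $s$. In particular, its image in $S_p$ is transitive on subsets of each size. For $p\ge10$, such a group is $A_p$ or $S_p$ \citep{beaumont1955}.

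Let $D$ be the diagonal subgroup of $\pm G$. Transitivity for $s=p$ shows that $2^p$ divides the order of $\pm G$. For odd $p\ge3$, Legendre's formula shows that $2^p$ does not divide $2\cdot p!$. Hence $D\ne\{\pm I\}$. Multiplying a nonscalar element of $D$ by its conjugate under a suitable $3$-cycle gives a sign change of exactly two coordinates. The conjugates of this element generate all sign changes of an even number of coordinates. Since $p$ is odd and $-I\in D$, the group $D$ contains every sign change. Thus $\pm G$ is $\mathcal B_p$ or $\mathcal B_p^{\rm ev}$.

Finally, we check that both groups attain $\rho_p$. For $\mathcal B_p$ this is \eqref{omega}. For $\mathcal B_p^{\rm ev}$, write $(|\beta|_{[i]})_i=\sum_sx_sb_s$ and put $x=\min(x_2,x_8)$. If the sorting permutation is odd, compose it with the transposition of positions $s$ and $s+1$, where $s\in\{2,8\}$ and $x_s=x$. This lowers the inner product with $\qs$ by $(\qs_s-\qs_{s+1})x/\sqrt s\le0.1x$. On the other hand, $\|b_2+b_8\|=\sqrt3$, so the triangle inequality gives
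\[
\|\beta\|\le\sum_sx_s-(2-\sqrt3)x\le\Omega(\beta)-0.1x\le J_{\mathcal B_p^{\rm ev},\qs}(\beta).
\]
Hence $\rho(\mathcal B_p^{\rm ev},\qs)\le\rho_p$.
\end{proof}

\begin{remark}
The two optimal penalties in {\rm(a)} are not isometric, since their unit balls have $2^pp!$ and $2^{p-1}p!$ facets. In even real dimensions, the penalties used to approach the infimum converge to QS-OSCAR applied to the Euclidean norms of $p/2$ pairs of coefficients. This limit is a group SLOPE penalty \citep{brzyski2019}, and it is no longer polyhedral.
\end{remark}

\section{Cylindrical width}
Theorem~\ref{thm:exact} concerns one direction in which an orbit penalty is small. This section finds a whole subspace of such directions. Define
\[
f_\F(p,k)=\sup_{G,\ \|\lambda\|=1}\ \min_{\dim W=k}\ \max_{\beta\in W,\ \|\beta\|=1}J_{G,\lambda}(\beta),
\]
so that $f_\F(p,1)=f_\F(p)$. The inner maximum is the largest distance from a point of $G\lambda$ to $W^\perp$. Put
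\[
F(t)=\Pr(|Z|>t),\qquad \kappa=\kappa_\F=\int_0^\infty\sqrt{F(t)}\,dt .
\]
Then $\kappa_\CC=\sqrt{\pi/2}$ and $\kappa_\R\approx1.304$.

We first show that $\Omega$, which equals the Euclidean norm at each $b_s$, exceeds it by a factor of nearly $\kappa$ somewhere on every subspace of large dimension. We use the representation
\[
\Omega(\beta)=\int_0^\infty\sqrt{\nu_t(\beta)}\,dt,\qquad \nu_t(\beta)=\#\{i:|\beta_i|>t\}.
\]

\begin{lemma}\label{lem:gauss}
Every $k$-dimensional subspace $W$ of $\F^p$ satisfies $\E\,\Omega(\xi_W)\ge\kappa\sqrt k-O(k^{1/4})$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Write $\xi=\xi_W$, let $P$ be the orthogonal projection onto $W$, and put $\sigma_i^2=P_{ii}$. Then $\xi_i$ has the law of $\sigma_iZ$, and
\[
\sum_i\sigma_i^2=k,\qquad\sum_l|P_{il}|^2=\sigma_i^2\le1 .
\]
For $j\ge0$, define $I_j=\{i:2^{-j-1}<\sigma_i\le2^{-j}\}$, $k_j=\sum_{i\in I_j}\sigma_i^2$, and $\nu_{j,t}=\#\{i\in I_j:|\xi_i|>t\}$. Empty classes are omitted.

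For $2^{-j-1}<t\le2^{-j}$, we have
\[
\E\sqrt{\nu_t(\xi)}\ge\E\nu_{j,t}/\sqrt{|I_j|}\ge F(2)\sqrt{|I_j|}\ge F(2)\,2^j\sqrt{k_j}.
\]
Integration over these disjoint intervals gives
\begin{equation}\label{crude}
\E\,\Omega(\xi)\ge\tfrac12F(2)\sum_j\sqrt{k_j}.
\end{equation}

Next, we estimate each class precisely. If two coordinates of $\xi$ have correlation $\varrho$, then any two functions of their moduli have correlation at most $|\varrho|^2$. Indeed, multiplying one coordinate by a unit scalar makes $\varrho\ge0$, and even functions have no term of degree one in their Hermite expansions. Consequently,
\[
\Var\nu_{j,t}\le F(2^jt)\sum_{i,l\in I_j}\frac{|P_{il}|^2}{\sigma_i^2\sigma_l^2}\le16^{j+1}k_jF(2^jt).
\]
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we have $\E\sqrt{\nu_{j,t}}\ge\sqrt{\E\nu_{j,t}}-(\Var\nu_{j,t})^{1/4}$. Hence $\omega_j=\E\int_0^\infty\sqrt{\nu_{j,t}}\,dt$ satisfies
\[
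\omega_j\ge\int_0^\infty\Big(\sum_{i\in I_j}F(t/\sigma_i)\Big)^{1/2}dt-2k_j^{1/4}\int_0^\infty F(t)^{1/4}dt
\ge\kappa\sqrt{k_j}-O(k_j^{1/4}),
\]
where the last step is Minkowski's integral inequality. The same inequality gives $\E\,\Omega(\xi)\ge(\sum_j\omega_j^2)^{1/2}$. By the triangle inequality and \eqref{crude},
\[
\kappa\sqrt k\le\Big(\sum_j\omega_j^2\Big)^{1/2}+O\Big(\Big(\sum_j\sqrt{k_j}\Big)^{1/2}\Big)
\le\E\,\Omega(\xi)+O\big(\sqrt{\E\,\Omega(\xi)}\big).
\]
If $\E\,\Omega(\xi)\le\kappa\sqrt k$, the last term is $O(k^{1/4})$. Otherwise there is nothing to prove.
\end{proof}

\begin{theorem}\label{thm:cyl}
As $p/k\to\infty$, uniformly in $k\ge1$,
\begin{equation}\label{upper}
f_\F(p,k)\le\frac{2\kappa_\F+o(1)}{\sqrt{\log(p/k)}} .
\end{equation}
If also $k\to\infty$, then $f_\F(p,k)\sqrt{\log(p/k)}\to2\kappa_\F$. Moreover, $f_\F(p,k)=O(1/\sqrt{\log(2p/k)})$ for all $1\le k\le p$.
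\end{theorem}

The upper bound uses random subspaces supported on a suitably chosen number of coordinates, as in \citet{sah2023}. We choose that number before passing to a random subspace, and every threshold in the argument depends only on $p/k$.

\begin{proof}
The last assertion follows from \eqref{upper} and $f_\F(p,k)\le1$. Put $r=p/k$ and $L=\log r$, and let $r$ be large. For the upper bound, fix $G$ and $\|\lambda\|\le1$, and write $J=J_{G,\lambda}$ and $M(E)=\E J(\xi_E)/\sqrt{\dim E}$.

\emph{Reduction to a Gaussian mean.} It suffices to find a subspace $E$ with
\begin{equation}\label{goal}
\dim E\ge kL^3,\qquad M(E)\le(2\kappa+o(1))/\sqrt L .
\end{equation}
This is the usual argument for Dvoretzky's theorem \citep{milman1986}. The mean $\bar J$ of $J$ on the unit sphere of $E$ is $(1+o(1))M(E)$. As $J$ is $1$-Lipschitz, it exceeds $\bar J+1/L$ on a fraction at most $2e^{-c'kL}$ of that sphere, with $c'>0$ absolute. The unit sphere of a $k$-dimensional subspace of $E$ has a $(1/L)$-net of at most $(3L)^{2k}$ points. A random linear isometry of $E$ moves the whole net outside the exceptional set with positive probability. On the unit sphere of the resulting subspace, $J\le\bar J+2/L$.

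\emph{Penalties dominated by group SLOPE.} We prove \eqref{goal} under the following assumption.
\begin{itemize}
\item[(A)] $\F^p$ is isometric to a subspace $V$ of the $N'\times n'$ matrices, where $N'\ge r/L^{100}$, and all $g\lambda$ have the same row norms $a_1\ge\dots\ge a_{N'}$ up to order. Either $V$ is the whole matrix space, or the rows are divided into consecutive runs of length $m\ge L$ and $V$ consists of the matrices whose rows sum to zero in each run.
\end{itemize}
Extend $J$ to all matrices by \eqref{orbit}. Then $J(\beta)$ is at most the inner product of $a$ with the decreasingly sorted row norms of $\beta$.

Put $q=n'$ if $n'\ge L$, and $q=1$ otherwise. Let $Y=\|\xi_{\F^q}\|/\sqrt q$, and define $\phi$ by $\Pr(Y>\phi(u))=u$. We have
\[
\int_0^1\frac{\phi(u)}{\sqrt u}\,du=2\int_0^\infty\sqrt{\Pr(Y>t)}\,dt\le2\kappa .
\]
For $q=1$ this is the definition of $\kappa$. As $q\to\infty$, the integral over $t$ tends to $1<\kappa$ by dominated convergence, using $\E Y^4\le3$.

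Let $E_s$ consist of the matrices supported on the first $s$ rows and the first $q$ columns. For independent copies $Y_1,\dots,Y_s$ of $Y$ and any $t$, the sum of the $j$ largest is at most $jt+\sum_i(Y_i-t)_+$. Taking $t=\phi(j/s)$ bounds its expectation by $s\int_0^{j/s}\phi(u)\,du$. Set $a(x)=a_{\lceil x\rceil}$ for $0<x\le N'$, and $a(x)=0$ for $x>N'$. Summation by parts gives
\[
M(E_s)\le\Phi(s):=\sqrt s\int_0^1a(su)\phi(u)\,du .
\]
Regard $s$ as a real variable. Since $\int_0^\infty a(su)^2ds\le1/u$, Minkowski's integral inequality gives
\[
\Big(\int_0^\infty\Phi(s)^2\,\frac{ds}s\Big)^{1/2}\le\int_0^1\frac{\phi(u)}{\sqrt u}\,du\le2\kappa .
\]
Let $s_0=N'L^{101}/r$. Then $L\le s_0<N'$, and $s_0q\ge kL^{100}$ because $N'n'\ge p$ and $q\ge n'/L$. Some $s\in[s_0,N']$ satisfies $\Phi(s)\le2\kappa/\sqrt{L-101\log L}$. As $a$ is non-increasing, rounding $s$ up increases $\Phi(s)$ by a factor of at most $\sqrt{1+1/L}$.

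For this integer $s$, take $E=E_s\cap V$. Either $E=E_s$, or its codimension in $E_s$ is at most $q\lceil s/m\rceil\le2sq/L$. Jensen's inequality gives $\E J(\xi_E)\le\E J(\xi_{E_s})$, so \eqref{goal} holds.

\emph{Irreducible groups.} Put $G$ in block form. If $N\ge r/L^{100}$, then (A) holds. Otherwise, $\log N\le L$ and $n=p/N>L^{100}$, so the alternative in Lemma~\ref{lem:structure} applies to $H$.

Suppose that case (ii) holds with $m\log m>n/L^3$. Stack the $N$ blocks, each an $m\times n'$ matrix, into a matrix with $N'=Nm$ rows. The group $G$ preserves the row norms up to order. We have $m>n^{0.9}>L$ and $n'\le2n/m\le2L^3\log m$. If $m\ge r$, then $N'\ge r$. If $m<r$, then $N'\ge p/n'\ge r/(2L^4)$. Thus (A) holds again.

In the remaining cases, each $H$-orbit lies in a union of $T$ subspaces of dimension at most $d$, where $\log T+d=O(n/L^3)$. In case (i), this follows from $n^{0.95}\le n/L^5$. In case (ii) with $m\log m\le n/L^3$, the orbit of $v$ lies in the $m!$ subspaces $\{\Pi vU:U\in\F^{n'\times n'}\}$, whose dimensions are at most $(n')^2\le4n^{0.2}$. All rows of all $g\lambda$ therefore lie in a fixed family of $NT$ such subspaces. Let $\xi$ be a standard Gaussian $N\times n$ matrix, and let $\zeta_i$ be the largest norm of the projection of its $i$-th row onto a member of this family. The Cauchy--Schwarz inequality gives $J(\xi)^2\le\sum_i\zeta_i^2$. By \eqref{gmax},
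\[
M(\F^p)^2\le\frac{4\log(NT)+2d}{n}=O(L^{-3}),
\]
so \eqref{goal} holds with $E=\F^p$.

\emph{Reducible groups.} On an invariant subspace, $J$ is the orbit penalty of the projection of $\lambda$. Decompose $\F^p$ orthogonally into irreducible subspaces. If one has dimension $p'\ge p/L^2$, apply the irreducible case to it, noting that $\log(p'/k)=(1-o(1))L$. Otherwise, collect the summands greedily into at least $(L^2-1)/2$ mutually orthogonal invariant subspaces, each of dimension between $p/L^2$ and $2p/L^2$. The projection of $\lambda$ onto one of them has norm $O(1/L)$. That subspace has dimension at least $k$, and $J=O(1/L)$ on its unit sphere. This proves \eqref{upper}.

\emph{The lower bound.} Put $\ell=k/L$ and $\psi(x)=\min(x/\sqrt\ell,\sqrt x)$. The truncated QS-OSCAR weights $\lambda_i=\psi(i)-\psi(i-1)$ are positive and non-increasing, and
\[
\|\lambda\|^2\le\int_0^p\psi'(x)^2dx=1+\tfrac14\log(p/\ell)=(1+o(1))L/4 .
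\]
Their SLOPE penalty is $\Omega_\psi(\beta)=\int_0^\infty\psi(\nu_t(\beta))\,dt$. Let $W$ be any $k$-dimensional subspace. Markov's inequality for fourth moments gives $\E\nu_t(\xi_W)\le3k/t^4$. Since $\sqrt x-\psi(x)\le\min(\sqrt\ell,\sqrt x)$, splitting the integral at $t=L^{1/4}$ yields
\[
\E\,\Omega(\xi_W)-\E\,\Omega_\psi(\xi_W)\le\int_0^\infty\min\big(\sqrt\ell,\sqrt{3k}/t^2\big)\,dt\le3\sqrt k\,L^{-1/4}.
\]
As $\E\|\xi_W\|\le\sqrt k$, Lemma~\ref{lem:gauss} shows that the maximum of $\Omega_\psi$ on the unit sphere of $W$ is at least $\kappa-O(k^{-1/4}+L^{-1/4})$. Over $\R$, the penalty $\Omega_\psi$ is $J_{\mathcal B_p,\lambda}$. Over $\CC$, use \eqref{roots} with roots of unity of arbitrarily large order. Dividing by $\|\lambda\|$ gives $f_\F(p,k)\ge(2\kappa-o(1))/\sqrt L$ when $k$ and $r$ both tend to infinity.
\end{proof}

\section{Numerical example}
This section shows that $p_0$ in Theorem~\ref{thm:exact} must be large. Let $H\subset SU(2)$ be the binary icosahedral group. The Hopf map sends unit vectors $u,v\in\CC^2$ to points of the two-dimensional sphere whose angle $\theta$ satisfies $|\ip uv|^2=(1+\cos\theta)/2$. Under this map, $H$ acts by the icosahedral rotations. Choose $v$ so that its orbit maps to the $60$ vertices of a rhombicosidodecahedron. The inradius of this solid is $0.9245\ldots$ times its circumradius, so
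\[
\rho(H,v)^2=2/(1+0.9245\ldots)<1.04 .
\]

Let $G=H\wr S_N$ act on $\CC^{2N}$, and take $\lambda=\qs\otimes v$. Then $J_{G,\lambda}(\beta)$ is $\Omega$ applied to the values of $J_{H,v}$ on the rows of $\beta$. By \eqref{omega}, $\rho(G,\lambda)^2<1.04\rho_N^2$. For $N=500000$, \eqref{incr} and $(\qs_i)^2\ge1/(4i)$ give
\[
0.04\rho_N^2\le0.04\bigl(1+\tfrac14\log N\bigr)<0.172<\tfrac14\log\frac{2N+1}{N+1}\le\rho_{2N}^2-\rho_N^2 .
\]
Hence $\rho(G,\lambda)<\rho_p$ in complex dimension $p=10^6$. Using icosahedral blocks saves a bounded amount in $\rho^2$ but costs a fixed factor. Because $\rho_p^2$ grows only logarithmically, the cost takes a long time to dominate.

\section{Conclusion}
We extended the design problem of \citet{nomura2020} from signed permutations to arbitrary finite symmetry groups, and solved it exactly in all sufficiently large dimensions. The QS-OSCAR weights give the optimal value in each case. They are applied to single coordinates in odd real dimensions and, in a limit, to pairs of real coordinates otherwise. A truncation of the same weights is asymptotically extremal for cylindrical width when $k$ and $p/k$ are both large, and the matching upper bound settles Conjecture~1.4 of \citet{sah2023}.

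We have not determined the least admissible $p_0$ or the optimal penalties below it. The optimal constant in Theorem~\ref{thm:cyl} for fixed $k\ge2$, or for $k$ proportional to $p$, is also left open.

\end{document}
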